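# ALMOST SURE VERSUS IN PROBABILITY LIMIT THEOREMS FOR EXCHANGEABLE BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

For Efron's bootstrap of the empirical process, a square-integrable envelope $F$ turns consistency in probability into almost sure consistency. We ask whether this is true for all exchangeable weights whose empirical variance converges and whose largest term is negligible. It is not, even for a countable Donsker class and nonnegative weights that approach Efron's in $L_2$. For countable classes we determine exactly which square-integrable envelope distributions guarantee the implication. In particular, for nondecreasing $\phi\ge1$, the condition $PF^2\phi(F)<\infty$ suffices if and only if $\phi$ eventually dominates some iterate of the logarithm. The main tool is an almost sure bound for conditional multiplier averages by unconditional ones. When $PF^2<\infty$ it holds simultaneously for all centered multipliers of variance at most one, with a factor that is $O(\log^*n)$ and cannot in general be made $o(\log^*n)$.

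AMS subject classifications: Primary 60F17, 62G09; secondary 60E15, 60F15.

Keywords and phrases: almost sure consistency, bootstrap, Donsker class, envelope, exchangeable weights, iterated logarithms, multiplier inequalities.

## 1 Introduction

Giné and Zinn (1990) proved two Donsker theorems for Efron's bootstrap. It is consistent in probability exactly when the indexing class is Donsker. It is consistent almost surely exactly when, in addition, the centered class has a square-integrable envelope $F$. Praestgaard and Wellner (1993) obtained the sufficiency statements for exchangeable weights which, among other conditions, are bounded in the Lorentz space $L_{2,1}$. For such weights, under a nondegeneracy condition, Wellner (2001) conjectured both converses and proved one part of them: almost sure consistency forces $PF^2<\infty$.

Wellner's argument does not pass through the Donsker property, and it suggests a question that does not involve that property either. *Is $PF^2<\infty$ all that separates the two kinds of consistency?* That is, if an exchangeable bootstrap is consistent in probability and the envelope is square integrable, must it be consistent almost surely? We impose on the weights only the usual conditions for bootstrapping a mean.

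Earlier results point to a positive answer. For a real mean, see Mason and Newton (1992), and also Arenal-Gutiérrez and Matrán (1996), who deduce the conditional limit theorem from the unconditional one. For general classes and i.i.d. multipliers with one fixed law, the necessary almost sure inequality is in Ledoux and Talagrand (1988). For bounded classes and a given sequence of exchangeable weights, such an inequality follows from the concentration bound of Maillard and Saumard (2026). The general equivalence between unconditional and conditional convergence of Bücher and Kojadinovic (2019) concerns only convergence in probability.

The answer is nevertheless no. To the law of $F$ we attach an explicit integer $D_n=O(\log^*n)$, its *depth*. Here $\log^*n$ is the number of times $\log_2$ must be applied to bring $n$ down to at most 1. For countable classes with $PF^2<\infty$ we prove the following.

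- Almost surely, conditional multiplier averages are at most a constant times $D_n$ times the unconditional ones, plus a vanishing error. This holds uniformly over centered multipliers of variance at most one (Section 2).
- For every envelope law of unbounded depth, the factor $D_n$ cannot be replaced by $o(D_n)$ (Section 3).
- Consistency in probability implies almost sure consistency, for all weights and all classes with a given envelope law, if and only if $D_n$ is bounded. The same condition decides whether the law of the weights may safely be selected from the data (Section 4).

Thus $PF^2\log\log\cdots\log F<\infty$ is sufficient, with any fixed number of logarithms, and no nondecreasing factor that grows more slowly than all of these is sufficient.

## 2 Multiplier inequalities: a uniform almost sure bound

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and put $Z_i=\delta_{X_i}-P$ and $\mathbb G_n=n^{-1/2}\sum_{i\le n}Z_i$. Every class $\mathcal F\subset\mathcal L_2(P)$ in this paper is countable, and $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$. An *envelope* is a finite measurable function $F$ with $|f-Pf|\le F$ for all $f\in\mathcal F$. We assume throughout that
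$$0<\sigma^2\equiv PF^2<\infty .$$

Let $\Xi$ be the set of real random variables, identified with their laws, with $E\xi=0$ and $E\xi^2\le1$. For i.i.d. copies $\xi_i$ of $\xi$, independent of the data, set
$$\widehat R_n(\xi)=E_\xi\Big\|\frac1{\sqrt n}\sum_{i=1}^n\xi_iZ_i\Big\|_{\mathcal F},\qquad R_n(\xi)=E\widehat R_n(\xi).$$
We use two standard facts about a sum of independent centered vectors. Deleting terms does not increase its expected norm, and inserting independent Rademacher signs $\epsilon_i$ changes the expected norm by at most a factor 2.

For a single multiplier law the following is known.

**Lemma 2.1** *(Inequality for a fixed multiplier). There is a universal constant $K$ such that, for each $\xi\in\Xi$, $\limsup_n\widehat R_n(\xi)\le K\limsup_nR_n(\xi)$ almost surely.*

See Ledoux and Talagrand (1988), or Van der Vaart and Wellner (1996), Section 2.9. The law of a bootstrap weight changes with $n$, so we need a bound that is uniform in $\xi$. For $k>0$ let
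$$\Gamma_n(k)=\sqrt n\,P\big(F\,1\{F\ge\sqrt n/k\}\big).$$
This is the expected sum of those $F(X_i)/\sqrt n$, $i\le n$, which are at least $1/k$.

**Definition.** A *chain at $n$* is a sequence of positive integers $k_1<\cdots<k_d$ such that
$$\Gamma_n(k_{j+1})\ge2^{k_j},\qquad1\le j<d .$$
The *depth* $D_n\ge1$ is the greatest length $d$ of a chain at $n$. It depends only on $n$ and the law of $F$.

Since $\Gamma_n(k)\le\min(\sigma^2k,\sigma\sqrt n)$, every chain satisfies
$$k_{j+1}\ge2^{k_j}/\sigma^2\quad\text{and}\quad2^{k_j}\le\sigma\sqrt n,\qquad1\le j<d.\tag{1}$$
Together with $k_j\ge j$, this gives $D_n=O(\log^*n)$. If $n\le m\le2n$, then $\Gamma_m\le2\Gamma_n$, so the odd-numbered terms of a chain at $m$ form a chain at $n$. Therefore
$$D_m\le2D_n\qquad\text{for }n\le m\le2n.\tag{2}$$

**Theorem 2.2** *(Inequality for all multipliers at once). There are random variables $\eta_n\to0$ almost surely such that*
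$$\widehat R_n(\xi)\le256\,D_n\,R_n(\xi)+\eta_n\qquad\text{for all }n\text{ and all }\xi\in\Xi.\tag{3}$$

The proof needs two lemmas. The first is the familiar self-bounding property of conditional Rademacher averages, with general multipliers. Maillard and Saumard (2026) give an exchangeable version.

**Lemma 2.3** *Let $\xi\in\Xi$, let $z_1,\ldots,z_m$ be independent processes with $\|z_i\|_{\mathcal F}\le b$, and let $\Phi=E_\xi\|\sum_i\xi_iz_i\|_{\mathcal F}$. Then $P(\Phi>2E\Phi+rb)\le2^{-r}$ for $r>0$.*

**Proof** Define $\Phi_i$ by omitting the $i$th term. Then $0\le\Phi-\Phi_i\le b$. The $m$ sums with one term omitted add up to $m-1$ times the full sum, so $\sum_i(\Phi-\Phi_i)\le\Phi$. Under these two conditions, Theorem 6.12 of Boucheron, Lugosi and Massart (2013) gives
$$\log Ee^{\lambda\Phi/b}\le(e^\lambda-1)E\Phi/b .$$
Take $\lambda=\log2$ and apply Markov's inequality. ∎

The second lemma says that, at the price of constant factors, $\Xi$ has very small nets.

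**Lemma 2.4** *For each integer $\ell\ge1$ there is a set $\Xi_\ell\subset\Xi$ of at most $(2\ell+2)^{2\ell}$ laws with the following property. For every $\xi\in\Xi$ there is $\zeta\in\Xi_\ell$ such that, for all vectors $z_1,\ldots,z_m$ in a normed space,*
$$E\Big\|\sum\xi_iz_i\Big\|\le8E\Big\|\sum\zeta_iz_i\Big\|+8\cdot2^{-\ell}\sum\|z_i\|,\qquad E\Big\|\sum\zeta_iz_i\Big\|\le2E\Big\|\sum\xi_iz_i\Big\|.$$

**Proof** By symmetrization it suffices to treat symmetric $\xi$, with the constants halved. For integers $-\ell\le j<\ell$, round $P(2^j\le|\xi|<2^{j+1})$ down to an element $q_j$ of $\{0\}\cup\{2^{-i}:0\le i\le2\ell\}$. Let $\zeta$ be symmetric, with $P(|\zeta|=2^j)=q_j$ and its remaining mass at 0. At most $(2\ell+2)^{2\ell}$ laws arise in this way.

Let $\xi'=\xi$ if $|\xi|\in[2^j,2^{j+1})$ for some $j$ with $q_j>0$, and let $\xi'=0$ otherwise. For $x>0$,
$$P(|\zeta|>x)\le P(|\xi|>x),\qquad P(|\xi'|>2x)\le2P(|\zeta|>x),$$
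and
$$E|\xi-\xi'|\le2^{-\ell}+2^{-\ell}E\xi^2+4^{-\ell}\sum_{j<\ell}2^{j+1}\le4\cdot2^{-\ell}.$$
Now apply the comparison principle in Ledoux and Talagrand (1991), Lemma 4.6. It states that if $\alpha,\beta$ are symmetric and $P(|\alpha|>x)\le KP(|\beta|>x)$ for all $x>0$, with $K\ge1$, then i.i.d. copies satisfy $E\|\sum\alpha_iz_i\|\le KE\|\sum\beta_iz_i\|$. ∎

**Proof of Theorem 2.2** We sort the observations by size into at most $2D_m$ groups, on each of which the two lemmas give a uniform bound. As in the classical proof of Lemma 2.1, we first let the sample size $m$ run through the powers of 2. Put
$$Y_i=F(X_i)/\sqrt m,\qquad w_m=mE\min(Y_1,Y_1^3).$$
Summing two geometric series gives $\sum_m\min(\sqrt mF,F^3/\sqrt m)\le CF^2$. Hence $\sum_mw_m<\infty$. In what follows $m$ is large.

*The largest observations.* Let $k_1=\lceil w_m^{-1/6}\rceil$, which tends to infinity. Then $mP(Y_1\ge1/k_1)\le k_1^3w_m\le8w_m^{1/2}$. So the probability that two of $Y_1,\ldots,Y_m$ are at least $1/k_1$ is at most $64w_m$. By the Borel–Cantelli lemma, such observations eventually contribute at most $\max_{i\le m}Y_i$ to $\widehat R_m(\xi)$. This maximum tends to 0 almost surely, because $PF^2<\infty$.

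*The groups.* Given $k_j$, let $k_{j+1}$ be the largest integer $k$ with $\Gamma_m(k)\le2^{k_j^{1/4}}$. If every $k$ qualifies, put $k_{j+1}=\infty$ and $J=j$, and stop. Since $\Gamma_m(k)\le\sigma^2k$ and $k_1$ is large, we have $k_{j+1}\ge(k_j+1)^4$. Since $\Gamma_m$ is bounded, the procedure stops. For $j+2\le J$,
$$\Gamma_m(k_{j+2}+1)>2^{k_{j+1}^{1/4}}\ge2^{k_j+1}.$$
Thus $k_1+1,k_3+1,\ldots$ is a chain at $m$, and $J\le2D_m$.

*One group.* Fix $j\le J$, and write $k=k_j$ and $\ell=\lceil3k^{1/4}\rceil$. Set
$$I=\{i\le m:1/k_{j+1}\le Y_i<1/k\},\qquad\Phi(\xi)=E_\xi\Big\|\frac1{\sqrt m}\sum_{i\in I}\xi_iZ_i\Big\|_{\mathcal F}.$$
By construction $E\sum_{i\in I}Y_i\le2^{k^{1/4}}$. By Markov's inequality and Lemma 2.3, the inequalities
$$\sum_{i\in I}Y_i\le2^{2k^{1/4}},\qquad\Phi(\zeta)\le2E\Phi(\zeta)+k^{-1/2}\quad\text{for all }\zeta\in\Xi_\ell$$
hold outside an event of probability at most
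$$2^{-k^{1/4}}+(2\ell+2)^{2\ell}2^{-\sqrt k}\le k^{-6}.$$
When they hold, Lemma 2.4 gives, for every $\xi\in\Xi$,
$$\Phi(\xi)\le32E\Phi(\xi)+8k^{-1/2}+8\cdot2^{-k^{1/4}}\le32R_m(\xi)+9k^{-1/2}.$$

*Summation.* The exceptional probabilities add up to at most $\sum_jk_j^{-6}\le2w_m$, which is summable in $m$. So almost surely, for all large $m$ and all $\xi\in\Xi$,
$$\widehat R_m(\xi)\le64D_mR_m(\xi)+18k_1^{-1/2}+\max_{i\le m}Y_i.$$
If $m/2<n\le m$, then $\sqrt n\,\widehat R_n\le\sqrt m\,\widehat R_m$ and $\sqrt m\,R_m\le2\sqrt n\,R_n$. With (2), this proves (3) for all large $n$. For the finitely many remaining $n$, take $\eta_n=n^{-1/2}\sum_{i\le n}F(X_i)$. ∎

We now pass to exchangeable multipliers. Let $\pi$ denote a uniform random permutation of $\{1,\ldots,n\}$, independent of the data.

**Corollary 2.5** *(Inequality for exchangeable multipliers). For all $n\ge2$ and all $a\in\mathbb R^n$ with $\sum a_i=0$ and $\sum a_i^2\le1$,*
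$$E_\pi\Big\|\sum_{i=1}^na_{\pi(i)}Z_i\Big\|_{\mathcal F}\le2^{13}D_n\,E\Big\|\sum_{i=1}^na_iZ_i\Big\|_{\mathcal F}+2\eta_n.$$

**Proof** Let $J$ be a uniform random map from $\{1,\ldots,n\}$ to itself. The variables $\xi_i=\sqrt n\,a_{J(i)}$ are i.i.d., with law $\xi\in\Xi$.

We first use a coupling in the spirit of Hoeffding (1963). Choose one point uniformly from each nonempty fiber of $J$. The restriction of $J$ to these points is injective; extend it uniformly at random to a permutation $\pi$. For fixed permutations $\alpha,\beta$, the pair $(\alpha J\beta,\alpha\pi\beta)$ has the same law as $(J,\pi)$. Hence $\pi$ is uniform and independent of $\pi^{-1}J$. Moreover, $\pi^{-1}J(i)$ equals $i$ with probability $1-(1-1/n)^n$, and is otherwise uniform on the other indices. Since $\sum a_i=0$,
$$E(a_{J(i)}\mid\pi)=\big(1-(1-1/n)^{n-1}\big)a_{\pi(i)}.$$
The coefficient is at least $1/2$. By Jensen's inequality, the left side of the corollary is at most $2\widehat R_n(\xi)$.

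To bound $R_n(\xi)$, let $\nu(b)=E\|\sum\epsilon_ib_iZ_i\|_{\mathcal F}$. This seminorm is permutation invariant and nondecreasing in each $|b_i|$. We may assume $|a_1|\ge\cdots\ge|a_n|$. The ratios $\#\{i:J(i)\le k\}/k$, $1\le k\le n$, form a reverse martingale. Let $q$ be their maximum, rounded up to an integer. Doob's $L_2$ inequality gives $Eq\le1+2\sqrt2<4$.

The $s$th largest of the $|a_{J(i)}|$ is at most $|a_{\lceil s/q\rceil}|$. Splitting the ranks $s$ into residue classes modulo $q$ gives $\nu(a\circ J)\le q\,\nu(a)$. Consequently
$$R_n(\xi)\le2E\nu(a\circ J)\le8\nu(a)\le16E\Big\|\sum a_iZ_i\Big\|_{\mathcal F}.$$
Now apply (3). ∎

## 3 Multiplier inequalities: sharpness

Fix a law $\mu$ on $[0,\infty)$ with second moment $\sigma^2$. Our examples live on $[0,\infty)\times[0,1)\times\{-1,1\}$, with points $x=(y,u,s)$. Under $P$ the coordinates are independent, $y$ has law $\mu$, and $u$ and $s$ are uniform. We take $F(x)=y$ and write $X_i=(y_i,u_i,s_i)$. The Lorentz norm is $\|V\|_{2,1}=\int_0^\infty P(|V|>v)^{1/2}\,dv$.

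**Lemma 3.1** *Suppose that $d\ge d_0(\sigma)$ and $D_N\ge5d$. Then there is a finite class $\mathcal H$ of functions with*
$$Pf=0,\qquad|f|\le d^{-1}F\,1\{F\ge N^{1/3}\},$$
*and there are nonnegative random variables $V^t$, $t\in\mathcal T$, with $|\mathcal T|\le N$, such that the following hold. Here the $V^t_i$ are i.i.d. copies of $V^t$, independent of the data.*

*(i) $EV^t\le1$, $E(V^t)^2\le2d$ and $\|V^t\|_{2,1}\le d$.*

*(ii) $E\|\mathbb G_m\|_{\mathcal H}\le5$ for every $m\ge1$.*

*(iii) $E\|n^{-1/2}\sum_{i\le n}V_i^tZ_i\|_{\mathcal H}\le17$ for all $t\in\mathcal T$ and $N<n\le2N$.*

*(iv) There are an index $\tau=\tau(X_1,\ldots,X_N)\in\mathcal T$ and an event $\Omega$, determined by the data and of probability at least $1-1/d$, with the following property. For data in $\Omega$ and each $N<n\le2N$, with conditional probability at least $1-1/d$ some $f\in\mathcal H$ satisfies*
$$\min_{i\le n}f(X_i)\ge0,\qquad\mathbb G_nf\le1,\qquad\frac1{\sqrt n}\sum_{i=1}^nV_i^\tau f(X_i)\ge\frac d{12}.\tag{4}$$

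Here is the idea. A function in $\mathcal H$ follows a path down a tree. At each node it names a thin subset of $[0,1)$. It can gain about 1 from the observations in that subset, provided the multiplier has a component at the scale attached to the node. The subset it names also determines the next node.

The multiplier $V^t$ carries the scales of a single path $t$. For typical data, a function that follows $t$ gains almost nothing, and a function that leaves $t$ gains only once. If the subsets along $t$ happen to contain the data, a function can gain $d$ times. Matching parts of a class to scales of a multiplier is in the spirit of the example of Ledoux and Talagrand (1986) on the necessity of $L_{2,1}$.

**Proof** All inequalities below hold once $d_0$ is large enough in terms of $\sigma$.

*The layers.* Take a chain $k_1'<\cdots<k_{5d}'$ at $N$, and put $k_g=k'_{d+3g-2}$ for $1\le g\le d+2$. By (1), for $j>d$ we have $k'_{j+1}\ge(k_j')^8$ and $k'_{j+2}\ge2^{(k'_j)^7}$. Hence
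$$k_1\ge d^3,\qquad\Gamma_N(k_{g+1})\ge2^{2^{k_g^7}}\quad(1\le g\le d+1).\tag{5}$$
The case $g=d+1$, together with $\Gamma_N\le\sigma\sqrt N$, gives $N\ge2^{k_{d+1}^5}$.

For $1\le g\le d$ let
$$\mathcal X_g=\{x:\sqrt N/k_{g+1}\le y<\sqrt N/k_g\}.$$
These layers are disjoint and contained in $\{F\ge N^{1/3}\}$. On them define $Y(x)=2^{\lfloor\log_2y\rfloor}/\sqrt N\le1$, and put $\gamma_g=NP(Y1_{\mathcal X_g})$. Then
$$NP(\mathcal X_g)\le\sigma^2k_{g+1}^2,\qquad\gamma_g\ge\tfrac12\big(2^{2^{k_g^7}}-\sigma^2k_g\big).\tag{6}$$

*The tree.* Divide $[0,1)$ into $k_{g+1}^4$ equal intervals, and let $\mathcal T_g$ consist of the unions of $k_{g+1}^3$ of them. Each such union has length $1/k_{g+1}\le1/d$. Let $\mathcal T=\mathcal T_1\times\cdots\times\mathcal T_d$, so that $|\mathcal T|\le2^{k_{d+1}^5}\le N$.

A *node of level $g$*, for $1\le g\le d$, is a string $(t_1,\ldots,t_{g-1})\in\mathcal T_1\times\cdots\times\mathcal T_{g-1}$. Number the nodes $1,2,\ldots$, level by level, and attach to node $j$ the *scale* $d^{-2j}$. Distinct nodes thus have distinct scales. For $t\in\mathcal T$, let $p_g(t)$ be the scale of $(t_1,\ldots,t_{g-1})$. There are at most $2^{k_g^5}$ nodes of level at most $g$, so (6) yields
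$$p_g(t)\gamma_g\ge d^4.\tag{7}$$

Define
$$V^t=\sum_{g=1}^dp_g(t)^{-1/2}\,b_g,$$
where the $b_g$ are independent Bernoulli variables with means $p_g(t)$. Each summand has variance at most 1 and Lorentz norm 1, and the means add up to at most $\sum_jd^{-j}\le1$. This proves (i).

*The class.* Let $Q\ge N^3$ be a common multiple of the numbers $k_{g+1}^4$, and divide $[0,1)$ into $Q$ equal *fine* intervals. A *cell* $I$ is the set of points of one layer at which $Y$ has a given value $Y_I$ and $u$ lies in a given fine interval. There are finitely many cells, each of probability at most $1/Q$.

For a union $B$ of fine intervals, let $\mathcal H(g,B,p)$ consist of the functions
$$f(x)=s\,\frac{\sqrt N}{\gamma_g\sqrt p}\,Y(x)1_A(x),$$
where $A$ is a union of cells in $\mathcal X_g\cap\{u\in B\}$ with $\sum_{I\subset A}Y_I\le p\gamma_g$. Set
$$\mathcal H=\bigcup_{t\in\mathcal T}\big\{f_1+\cdots+f_d:\ f_g\in\mathcal H(g,t_g,p_g(t))\text{ for each }g\big\}.$$
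The factor $s$ makes these functions centered, and (7) gives the stated bound on $|f|$.

*Proof of (ii).* Let $S_I=\sum_{i\le m}s_i1_I(X_i)$. Since $S_I$ is an integer,
$$E(|S_I|-1)_+^4\le E(S_I^4-S_I^2)=3m(m-1)P(I)^2.$$
Summing over the cells gives $E\max_I|S_I|\le1+(3m^2/Q)^{1/4}\le1+\sqrt{m/N}$.

The norm of $\sum_{i\le m}Z_i$ over $\mathcal H(g,B,p)$ is at most the sum of the norms of its terms. It is also at most $\sqrt{pN}\max_I|S_I|$. Writing $|B|$ for the length of $B$, we obtain
$$E\Big\|\sum_{i\le m}Z_i\Big\|_{\mathcal H(g,B,p)}\le\min\Big\{\frac{|B|\,m}{\sqrt{pN}},\ \sqrt{pN}\,\big(1+\sqrt{m/N}\big)\Big\}.\tag{8}$$
Take $B=[0,1)$ and sum over all nodes. With $\theta_j=d^j\sqrt{m/N}$,
$$E\|\mathbb G_m\|_{\mathcal H}\le\sum_{j\ge1}\big(\min(\theta_j,\theta_j^{-1})+d^{-j}\big)\le5.$$

*Proof of (iii).* Write $N^{-1/2}\sum_{i\le n}V_i^tZ_i=\sum_gT_g$, where
$$T_g=(Np_g(t))^{-1/2}\sum_{i\le n}b_{gi}Z_i.$$
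Given the $b_{gi}$, this sum has at most $2N$ terms, and the expected number of terms is at most $2Np_g(t)$. So (8) gives
$$E\|T_g\|_{\mathcal H(g',B,p)}\le3\min\Big\{|B|\sqrt{p_g(t)/p},\ \sqrt{p/p_g(t)}\Big\}.\tag{9}$$
Let $f=f_1+\cdots+f_d\in\mathcal H$ belong to the path $t'$. The terms $T_g(f_{g'})$ are of three kinds. For each kind we give a bound that does not depend on $f$.

1. *Terms with $p_{g'}(t')\ne p_g(t)$.* Their total is at most the sum of $\|T_g\|_{\mathcal H(g',[0,1),p)}$ over all $g$ and all nodes, of level $g'$ and scale $p$, with $p\ne p_g(t)$. By (9), this sum has expectation at most $6d\sum_{j\ge1}d^{-j}\le12$.

2. *Terms with equal scales and $t'_g=t_g$.* Equal scales mean that $g'=g$ and that $t,t'$ agree before place $g$. The total is at most $\sum_g\|T_g\|_{\mathcal H(g,t_g,p_g(t))}$. Since $|t_g|\le1/d$, its expectation is at most 3.

3. *Terms with equal scales and $t_g'\ne t_g$.* Here $g$ is the first place at which $t$ and $t'$ differ, so there is at most one such term. It is bounded by the largest number of $X_1,\ldots,X_{2N}$ in one cell. Counting pairs in a common cell shows that this number has expectation at most $1+2N^2/Q\le2$.

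Adding the three bounds proves (iii).

*Proof of (iv).* Let $I_g^+=\{i\le N:X_i\in\mathcal X_g,\ s_i=1\}$. Let $\Omega$ be the event that $u_1,\ldots,u_{2N}$ lie in distinct fine intervals and that, for every $g$,
$$\#\{i\le N:X_i\in\mathcal X_g\}\le k_{g+1}^3,\qquad\sum_{i\in I_g^+}Y(X_i)\ge\gamma_g/4.$$
The last sum has mean $\gamma_g/2$ and variance at most its mean. By (5)–(7) and the inequalities of Markov and Chebyshev,
$$P(\Omega^c)\le2/N+\sigma^2/d^2+8/d^3\le1/d.$$
Let $\tau$ be the first path, in some fixed order, such that for each $g$ the set $\tau_g$ contains every $u_i$ with $i\le N$ and $X_i\in\mathcal X_g$. Such a path exists on $\Omega$. If there is none, let $\tau$ be a fixed path.

Fix data in $\Omega$ and write $p_g=p_g(\tau)$. The sum $\sum_{i\in I_g^+}b_{gi}Y(X_i)$ has conditional mean at least $p_g\gamma_g/4$ and variance at most its mean. By (7), with conditional probability at least $1-16/d^3$ it is at least $p_g\gamma_g/8$ for every $g$. Since $Y\le1$, we can then choose $J_g\subset\{i\in I_g^+:b_{gi}=1\}$ with
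$$p_g\gamma_g/8\le\sum_{i\in J_g}Y(X_i)\le p_g\gamma_g.$$
The cells of the points $X_i$, $i\in J_g$, define a function $f_g\in\mathcal H(g,\tau_g,p_g)$. Let $f=\sum_gf_g$. Among $X_1,\ldots,X_{2N}$, this function is positive at the chosen points and zero at all others. Therefore
$$\frac1{\sqrt N}\sum_{i\le n}f(X_i)\le\sum_g\sqrt{p_g}\le1,\qquad\frac1{\sqrt N}\sum_{i\le n}V_i^\tau f(X_i)\ge\frac d8 .$$
As $N<n\le2N$, (4) follows. ∎

**Theorem 3.2** *(Sharpness of the factor $D_n$). Suppose that $\mu$ has a finite second moment and unbounded depth. Then there are a countable class with an envelope of law $\mu$ and a sequence $\xi^{(n)}\in\Xi$ such that*
$$\sup_nR_n(\xi^{(n)})<\infty\qquad\text{and}\qquad\limsup_n\widehat R_n(\xi^{(n)})/D_n>0\quad\text{almost surely}.$$

**Proof** Choose integers $N_j$, with $N_{j+1}\ge2N_j$, along which $d_j=\lfloor D_{N_j}/5\rfloor\ge d_0$ tends to infinity. Let $\mathcal H_j,\mathcal T_j,\Omega_j,\tau_j$ be given by Lemma 3.1, and set $\mathcal F=\bigcup_jd_j\mathcal H_j$.

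As $n$ runs through $(N_j,2N_j]$, let $t(n)$ run through all of $\mathcal T_j$, and put $\xi^{(n)}=(V^{t(n)}-EV^{t(n)})/d_j$. Put $\xi^{(n)}=0$ for all other $n$. For $N_j<n\le2N_j$, we bound the contribution of $d_j\mathcal H_j$ by (i)–(iii), that of the earlier classes by variances, and that of the later classes by their envelope:
$$R_n(\xi^{(n)})\le22+\sigma\sqrt{2/d_j}\sum_{i<j}|\mathcal H_i|+\sqrt{2N_j}\,P\big(F1\{F\ge N_{j+1}^{1/3}\}\big).$$
An inductive choice of the $N_j$ makes this at most 24.

On $\Omega_j$, choose $n$ with $t(n)=\tau_j$. By (4), $\widehat R_n(\xi^{(n)})\ge(1-1/d_j)(d_j/12-1)$, while $D_n\le10(d_j+1)$ by (2). Since $P(\Omega_j)\to1$, infinitely many $\Omega_j$ occur almost surely. ∎

It remains to relate the depth to moments. Let $L_1t=\log\max(t,e)$ and $L_{r+1}t=L_1(L_rt)$.

**Lemma 3.3** *(i) If $PF^2<\infty$ and $t^2P(F\ge t)=O(1/L_rt)$ for some $r$, then $D_n$ is bounded.*

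*(ii) Let $\phi\ge1$ be nondecreasing, and suppose that for every $r$ there are arbitrarily large $t$ with $\phi(t)<L_rt$. Then some law with $PF^2\phi(F)<\infty$ has unbounded depth.*

*(iii) Some law with $PF^2<\infty$ has $\limsup_nD_n/\log^*n>0$.*

**Proof** (i) Integrating the tail gives $\Gamma_n(k)\le Ck/L_r(\sqrt n/k)$. Let $n$ be large, and let $k_1<\cdots<k_d$ be a chain at $n$. For $j<d$, (1) gives $\sqrt n/k_j\ge n^{1/3}$, and so $\Gamma_n(k_j)\le k_j/L_{r+1}n$. Thus $k_{j+1}\ge2^{k_j}L_{r+1}n$ whenever $j+1<d$.

Suppose $d>2r+4$. Then $k_2\ge L_{r+1}n$, and $k_{j+2}\ge e^{k_j}$ whenever $j+2<d$. Hence $k_{2r+4}\ge n$, contrary to (1).

(ii) For each $d\ge1$ we choose an integer $N=N_d$ and set
$$k_1=\lceil d\,2^d\phi(\sqrt N)\rceil^2,\qquad k_{j+1}=4^{k_j}.$$
We require that $k_{d+1}\le N$. To achieve this, take $N=\lfloor t^2\rfloor$ for a large $t$ with $\phi(t)<L_{2d+1}t$. Then $k_1\le L_{2d}t$, and $4^k\le\exp(\exp k)$ gives $k_{d+1}\le t\le N$.

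For $1\le j\le d$, place mass $k_j^{3/2}/N$ at the point $\sqrt N/k_j$. These masses total at most $dk_d^{3/2}4^{-k_d}\le2^{-d}$. They contribute at most $dk_1^{-1/2}\phi(\sqrt N)\le2^{-d}$ to $PF^2\phi(F)$. Do this for every $d$, and put the remaining mass at 0. For $j<d$ we have $\Gamma_N(k_{j+1})\ge k_{j+1}^{1/2}=2^{k_j}$, so $D_{N_d}\ge d$.

(iii) In the same construction take $\phi\equiv1$ and $N_d=k_{d+1}$. Then $\log^*N_d=O(d)$. ∎

By Theorem 3.2 and Lemma 3.3(iii), no factor $o(\log^*n)$ can serve in (3) under the sole assumption $PF^2<\infty$.

## 4 Bootstrap Donsker theorems

Let $W_n=(W_{n1},\ldots,W_{nn})$ be independent of the data, and suppose that:

C1. $W_n$ is exchangeable and $\sum_iW_{ni}=n$.

C2. $n^{-1}\sum_i(W_{ni}-1)^2\to_pc^2$ for some $c>0$, and $n^{-1/2}\max_i|W_{ni}|\to_p0$.

These conditions are weaker than B1–B4 of Wellner (2001). They require neither moments nor nonnegativity. The bootstrap empirical process is
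$$\widehat{\mathbb G}_n^W=\frac1{\sqrt n}\sum_{i=1}^n(W_{ni}-1)\delta_{X_i}=\frac1{\sqrt n}\sum_{i=1}^n(W_{ni}-1)Z_i.$$
Efron's bootstrap corresponds to the multinomial weights $M_n$, for which $c=1$.

Let $BL_1$ be the set of 1-Lipschitz functions from $\ell^\infty(\mathcal F)$ to $[0,1]$. We call the bootstrap *consistent in probability* if the $P$-Brownian bridge $\mathbb G_P$ has a tight version and
$$\beta_n\equiv\sup_{h\in BL_1}\big|E_Wh(\widehat{\mathbb G}_n^W)-Eh(c\mathbb G_P)\big|\to0$$
in outer probability. We call it *consistent almost surely* if this convergence holds outer almost surely.

**Theorem 4.1** *(Efron's bootstrap). Efron's bootstrap is consistent in probability if and only if $\mathcal F$ is $P$-Donsker. If $PF^2<\infty$, it is then also consistent almost surely.*

**Proof** See Giné and Zinn (1990), or Van der Vaart and Wellner (1996), Section 3.6. ∎

**Theorem 4.2** *(The exchangeable bootstrap). Let $\mu$ be a law on $[0,\infty)$ with a finite, positive second moment. In (b) and (c) below, $P$ is arbitrary and $\mathcal F$ ranges over all countable classes with an envelope of law $\mu$. The following are equivalent.*

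*(a) $\sup_nD_n<\infty$.*

*(b) Every bootstrap that satisfies C1–C2 and is consistent in probability is consistent almost surely.*

*(c) Let $\mathcal W_1,\mathcal W_2,\ldots$ be any finite sets of laws such that every sequence of laws taken from them satisfies C1–C2, with the same $c$, and is consistent in probability. Then the bootstrap is still consistent in probability when the law is selected from $\mathcal W_n$ by a measurable function of $X_1,\ldots,X_n$.*

*Under (a), the exceptional null set in (b) does not depend on the weights.*

*If (a) fails, then for any sequence $\omega_n\to\infty$ there is a counterexample to (b) with the following properties. The class is Donsker, and $\sup_f|f-Pf|$ has law $\mu$. The weights are nonnegative and satisfy*
$$E(W_{n1}-M_{n1})^2\to0,\qquad\|W_{n1}\|_{2,1}=O(\omega_n).\tag{10}$$
*For almost every data sequence, $\|\widehat{\mathbb G}_n^W\|_{\mathcal F}\to\infty$ in conditional probability along a subsequence.*

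**Proof** *Suppose that (a) holds.* Consider a bootstrap that satisfies C1–C2 and is consistent in probability. Let $\rho(f,g)$ be the standard deviation of $f-g$. For $\delta\in\{1,\frac12,\frac13,\ldots\}$ let $\mathcal F_\delta=\{f-g:\rho(f,g)<\delta\}$.

Since $\mathbb G_P$ is tight, $(\mathcal F,\rho)$ is totally bounded and $\mathbb G_P$ has uniformly continuous paths. Let $\beta_n^\delta$ be the analogue of $\beta_n$ for a finite $\delta$-net of $\mathcal F$. Then
$$\beta_n\le\beta_n^\delta+E_W\big(\|\widehat{\mathbb G}_n^W\|_{\mathcal F_\delta}\wedge1\big)+E\big(c\|\mathbb G_P\|_{\mathcal F_\delta}\wedge1\big),\tag{11}$$
and the right side is measurable.

For the first term we use Hájek's (1961) permutation central limit theorem, in the form given by Van der Vaart and Wellner (1996), Lemma 3.6.15. If numbers $x_{ni}$ have empirical variance tending to $v^2$ and
$$\lim_{K\to\infty}\limsup_n\frac1n\sum_ix_{ni}^21\{|x_{ni}|>K\}=0,$$
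then under C1–C2 the sum $n^{-1/2}\sum_i(W_{ni}-1)x_{ni}$ converges in law to $N(0,c^2v^2)$. (The case $v=0$ follows from Chebyshev's inequality, given the unordered weights.)

Apply the strong law to the countably many functions $f$, $fg$ and $F^21\{F>K\}$, where $f,g\in\mathcal F$ and $K\in\mathbb N$. The Cramér–Wold device then gives $\beta_n^\delta\to0$ for all $\delta$, outside a null set that does not depend on the weights.

Now fix $0<\varepsilon<1/2$, and choose $\delta$ so that the last term of (11) is less than $\varepsilon^3$. Consistency in probability gives $E(\|\widehat{\mathbb G}_n^W\|_{\mathcal F_\delta}\wedge1)<\varepsilon^3$ for large $n$. Hence $P(\|\widehat{\mathbb G}_n^W\|_{\mathcal F_\delta}>\varepsilon)\le\varepsilon^2$. Put $S(a)=\|\sum a_iZ_i\|_{\mathcal F_\delta}$, and consider the nonrandom set
$$B_n=\Big\{a\in\mathbb R^n:\ \sum a_i=0,\ \sum a_i^2\le4c^2,\ P(S(a)>\varepsilon)\le\varepsilon\Big\}.$$
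By Fubini's theorem, Markov's inequality and C2, the vector $(W_n-1)/\sqrt n$ lies in $B_n$ with probability at least $1-2\varepsilon$ for large $n$.

Let $a\in B_n$. Omitting the $i$th term changes $S(a)$ by at most $2|a_i|F(X_i)$. The Efron–Stein inequality therefore gives $\operatorname{Var}S(a)\le16c^2\sigma^2$. By the Cauchy–Schwarz inequality,
$$ES(a)\le\varepsilon+E\big(S(a)1\{S(a)>\varepsilon\}\big)\le\varepsilon+\varepsilon ES(a)+4c\sigma\sqrt\varepsilon .$$
So $ES(a)\le2\varepsilon+8c\sigma\sqrt\varepsilon$.

By exchangeability we may permute the weights by an independent uniform $\pi$. Apply Corollary 2.5 to the vectors $a/(2c)$, $a\in B_n$, and to the class $\frac12\mathcal F_\delta$, which has envelope $F$. This gives
$$\limsup_nE_W\big(\|\widehat{\mathbb G}_n^W\|_{\mathcal F_\delta}\wedge1\big)\le2\varepsilon+2^{13}\big(2\varepsilon+8c\sigma\sqrt\varepsilon\big)\sup_nD_n$$
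outside the null sets of Theorem 2.2 for the countably many classes $\frac12\mathcal F_\delta$. Since $\varepsilon$ is arbitrary, (11) proves (b), with one null set for all weights.

For (c), fix a data sequence outside this null set. The laws selected along it form one of the sequences covered by the hypothesis. So the infimum over $\delta$ of the right side of (11), evaluated at the selected law, tends to 0. This infimum is measurable, and (c) follows, even with almost sure consistency.

*Suppose that (a) fails.* We use the space of Section 3. Put $\lambda_j=2^{-j^2}$ and $A_j=j2^{j^2}$, so that
$$\lambda_jA_j=j,\qquad A_j\sum_{i>j}\lambda_i\to0.$$
Let $\mathcal H_0$ consist of the single function $sy$. For $j\ge1$, choose inductively $d_j\ge d_0$ so large that
$$A_j\,d_j^{-1/2}\sum_{i<j}|\mathcal H_i|\le1/j.\tag{12}$$
Then choose $N_j\ge2N_{j-1}$ (with $N_0=1$) such that $D_{N_j}\ge5d_j$ and $\omega_n\ge A_j$ for all $n\ge N_j$. Let $\mathcal H_j,\mathcal T_j,\Omega_j,\tau_j$ be given by Lemma 3.1, and set
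$$\mathcal F=\bigcup_{j\ge0}\lambda_j\mathcal H_j .$$

Then $\sup_f|f-Pf|=F$. By Lemma 3.1(ii), the expected norm of $\mathbb G_m$ over $\bigcup_{j>J}\lambda_j\mathcal H_j$ is at most $5\sum_{j>J}\lambda_j$, uniformly in $m$. The rest of $\mathcal F$ is finite. Hence $\mathcal F$ is Donsker, by the finite partition criterion for tightness (Van der Vaart and Wellner (1996), Theorem 1.5.6).

For $N_j<n\le2N_j$ and $t\in\mathcal T_j$, take the $V_i^t$ independent of $M_n$ and put
$$U_i=\frac{A_j}{d_j}V_i^t,\qquad\bar U=\frac1n\sum_{i=1}^nU_i,\qquad W_{ni}^t=\frac{M_{ni}+U_i}{1+\bar U}.$$
Let $\mathcal W_n$ be the set of laws of these vectors. For all other $n$, let $\mathcal W_n$ contain only the law of $M_n$.

These weights are nonnegative and satisfy C1. By Lemma 3.1(i) and (12), $EU_1^2\le2A_j^2/d_j\to0$ and $\|U_1\|_{2,1}\le A_j\le\omega_n$. Also
$$W_{n1}^t\le M_{n1}+U_1,\qquad|W_{n1}^t-M_{n1}|\le U_1+\bar UM_{n1}.$$
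So (10) holds uniformly in $t$, and C2 follows with $c=1$.

We next show that every nonrandom choice $t=t(n)$ is consistent in probability. With $\Delta_n=n^{-1/2}\sum_{i\le n}U_iZ_i$,
$$(1+\bar U)\,\widehat{\mathbb G}_n^W=\widehat{\mathbb G}_n^M+\Delta_n-\bar U\,\mathbb G_n.\tag{13}$$
Write $U_i=\int_0^\infty1\{U_i>v\}\,dv$ and apply Lemma 3.1(ii) conditionally on the $U_i$. This gives $E\|\Delta_n\|_{\mathcal H_l}\le5\|U_1\|_{2,1}\le5A_j$ for every $l\ge1$. We use this bound for $l>j$, Lemma 3.1(iii) for $l=j$, and variances for $l<j$:
$$E\|\Delta_n\|_{\mathcal F}\le5A_j\sum_{l>j}\lambda_l+\frac{17A_j}{d_j}+\sigma A_j\sqrt{\frac2{d_j}}\sum_{l<j}|\mathcal H_l|\longrightarrow0 .$$
The norms of $\mathbb G_n$ and $\widehat{\mathbb G}_n^M$ are bounded in probability, and $\bar U\to_p0$. So (13) gives $\|\widehat{\mathbb G}_n^W-\widehat{\mathbb G}_n^M\|_{\mathcal F}\to_p0$. Consistency in probability now follows from Theorem 4.1.

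Finally, fix data in $\Omega_j$, and let $t=\tau_j$ and $N_j<n\le2N_j$. With conditional probability at least $1-(1+A_j)/d_j$, which tends to 1, we have $\bar U\le1$ and some $f\in\mathcal H_j$ satisfies (4). Since $M_{ni}f(X_i)\ge0$, in that case
$$\|\widehat{\mathbb G}_n^W\|_{\mathcal F}\ge\lambda_j\Big(\frac1{2\sqrt n}\sum_{i\le n}U_if(X_i)-\mathbb G_nf\Big)\ge\frac j{24}-1.\tag{14}$$
As $P(\Omega_j)\to1$, the data-driven choice $t=\tau_j$ violates (c).

To violate (b), let $t(n)$ run through all of $\mathcal T_j$ as $n$ runs through $(N_j,2N_j]$. This is possible because $|\mathcal T_j|\le N_j$. The choice is nonrandom, so it is consistent in probability. But almost surely infinitely many $\Omega_j$ occur, and for each of them some $n$ has $t(n)=\tau_j$. Along these $n$, (14) shows that $\|\widehat{\mathbb G}_n^W\|_{\mathcal F}\to\infty$ in conditional probability. ∎

**Corollary 4.3** *(The moment condition). Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

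*(a) For some $r$, $\phi(t)\ge L_rt$ for all large $t$.*

*(b) For every $P$, every countable class with an envelope satisfying $PF^2\phi(F)<\infty$, and all weights satisfying C1–C2, consistency in probability implies almost sure consistency.*

**Proof** Under (a), Markov's inequality and Lemma 3.3(i) show that every such envelope has bounded depth. If (a) fails, Lemma 3.3(ii) provides one with unbounded depth. In both cases apply Theorem 4.2. ∎

The failure of almost sure consistency requires an irregular tail. If $PF^2<\infty$ and $t^2P(F\ge t)$ is eventually nonincreasing, then $t^2P(F\ge t)=o(1/\log t)$, and the depth is bounded by Lemma 3.3(i).

The weights in the counterexample, on the other hand, are close to the classical ones. By (10), they satisfy all of Wellner's conditions B1–B4 except $\sup_n\|W_{n1}\|_{2,1}<\infty$, and this norm may diverge as slowly as we please. It must diverge, since otherwise the theorem of Praestgaard and Wellner (1993) would give almost sure consistency.
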